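# A logarithmic speed-up of steepest descent for almost all starting points via optimal design criteria

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider gradient algorithms for convex quadratic problems whose step-length is generated by a design criterion, and is therefore a fixed function of two moments of the current gradient. Given an interval $[m,M]$ with $\varrho=M/m>1$, and given $\delta>0$, we construct an analytic concave criterion whose algorithm has asymptotic rate at most $(1-\log\varrho/(\varrho-1))^2+\delta$. The bound holds in every dimension, for every Hessian with spectrum in $[m,M]$, and for almost all starting points. For large $\varrho$ and small enough $\delta$, it divides the iteration count given by the Kantorovich bound by about $\frac12\log\varrho$. It does not reach the Chebyshev rate. For a class of criteria containing these and $E$-optimality, we also prove that, for almost all starting points, either the convergence is $R$-superlinear or the step-lengths have a limit process of positive entropy.

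## 1 Introduction

Let $A$ be a symmetric matrix with spectrum in $I=[m,M]$, where $0<m<M$, and put $\varrho=M/m$. A gradient algorithm for minimizing $f(x)=\frac12(Ax,x)-(x,y)$ takes the steps $x_{k+1}=x_k-\gamma_kg_k$, where $g_k=Ax_k-y$. Thus
$$g_{k+1}=g_k-\gamma_kAg_k. \tag{1}$$
We work in exact arithmetic and measure convergence by
$$v_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad R_n=\Big(\prod_{k<n}v_k\Big)^{1/n},\qquad \bar R=\limsup_{n\to\infty}R_n .$$
The usual benchmarks are the Kantorovich and Chebyshev rates
$$R_{\max}=\Big(1-\frac{2}{\varrho+1}\Big)^2,\qquad R_{\min}=\Big(1-\frac{2}{\sqrt\varrho+1}\Big)^2 .$$

Steepest descent settles into a two-cycle (Akaike, 1959; Nocedal *et al.*, 2002; Pronzato *et al.*, 2006). Its slowness is not confined to exceptional starting points. If $m$, $M$ and $(m+M)/2$ are eigenvalues, the stability condition for the cycle gives $\bar R\ge1-O(1/\varrho)$ for almost all $x_0$.

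Haycroft *et al.* (2009) associate with a design criterion $\Phi(\mu_1,\mu_2)$ the step-length
$$\gamma=-2\,\frac{\partial\Phi}{\partial\mu_2}\Big/\frac{\partial\Phi}{\partial\mu_1},\qquad \mu_j=\frac{(A^jg,g)}{(g,g)} . \tag{2}$$
Steepest descent comes from $D$-optimality. They show that a non-degenerate optimum design is a fixed point with rate $R_{\max}$, so that no worst-case improvement is possible. Their computations nevertheless indicate that some criteria close to $D$-optimality give chaotic algorithms which are much faster from typical points, whatever the dimension. They prove faster convergence only for the $A$-criterion in dimension two. Further observations of this kind are made by van den Doel and Ascher (2012) and Chehab *et al.* (2026).

The rate $R_{\min}$ can be attained with prescribed schedules, random steps or stored spectral estimates (Young, 1953; Pronzato and Zhigljavsky, 2011; Zhigljavsky *et al.*, 2013; Kalousek, 2017). In those methods the distribution of the steps is imposed from outside. In (2) it is produced by the dynamics. We know of no earlier proof that a smooth rule of this form can improve on the order $1-O(1/\varrho)$ for almost all starting points in all dimensions.

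Our main result, Theorem 4, shows that it can. We give an explicit perturbation of $D$-optimality, depending on $m$, $M$ and a small parameter $\varepsilon>0$, for which
$$\bar R\le\Big(1-\frac{\log\varrho}{\varrho-1}\Big)^2+C\sqrt\varepsilon$$
for every $A$ with spectrum in $I$ and almost all $x_0$. The constant $C$ depends only on $m$ and $M$.

The criterion belongs to a family indexed by a weight function. Strictly concave weights give convergence to the optimum design and the rate $R_{\max}$, if $g_0$ has components at $m$ and $M$ (Theorem 1). For admissible strictly convex weights and almost all $x_0$, the entropy of the step-lengths is at least a constant times the rate (Theorem 2).

The proofs compare the growth of volume along an orbit with the number of orbits that can merge with it. The closest earlier argument is that of Gu (2026), for cyclic steepest descent with a cycle length exceeding half the number of distinct eigenvalues. Gu uses logarithmic coordinates, a count of preimages and a thin-band estimate, and our Lemmas 2 and 3 are the analogues of those steps. In that setting the Jacobian exceeds the number of preimages. Here it may be close to one, while the number of preimages grows with the dimension. The new step is to weight the preimages so that their total is a contour integral, which can be estimated independently of the dimension.

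## 2 Weighted criteria and their renormalized algorithms

Let $\lambda_1<\dots<\lambda_d$ be the distinct eigenvalues of $A$. We assume $d\ge2$, since otherwise the algorithms below stop after one step. The gradient $g_k$ defines a design (probability measure) $\xi_k$, whose mass $p_i$ at $\lambda_i$ is the squared norm of the corresponding component of $g_k/\|g_k\|$. For a design $\xi$ with moments $\mu_j$ we write $\mu=\mu_1$ and $\sigma^2=\mu_2-\mu_1^2$. A design is non-degenerate if $\sigma>0$.

For a positive *weight* $w\in C^2(I)$ define
$$\Phi_w(\xi)=\min_{b\in I}\frac{\mu_2-2b\mu_1+b^2\mu_0}{w(b)^2}. \tag{3}$$
This is a concave, homogeneous and increasing function of the information matrix $(\mu_{i+j})_{i,j=0,1}$. Put
$$a=\frac{w'}{w},\qquad K=\frac{w''}{w}=a'+a^2,\qquad \ell_b(t)=1+a(b)(t-b).$$
The derivative in $b$ of the ratio in (3) is $-2N_\xi(b)/w(b)^2$, where
$$N_\xi(b)=\int(t-b)\,\ell_b(t)\,\xi(dt).$$
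We call $w$ *admissible* if:

- **(A1)** $\ell_b(t)>0$ for all $b,t\in I$;
- **(A2)** for each design $\xi$ on $I$, we have $N_\xi'(b)<0$ at every zero $b\in I$ of $N_\xi$.

Then $N_\xi$ has exactly one zero $\beta=\beta(\xi)$, which is the minimizer in (3). If $\xi$ is non-degenerate, $\beta$ lies strictly between its extreme support points. It is a $C^1$ function of $(\mu_1,\mu_2)$, and is analytic if $w$ is.

Since $\partial\Phi_w/\partial\mu_1=-2\beta/w(\beta)^2$ and $\partial\Phi_w/\partial\mu_2=1/w(\beta)^2$, the step-length (2) is $\gamma=1/\beta$. An iteration needs one product $Ag_k$, three inner products and the solution of a scalar equation. The recursion (1) becomes $\xi_{k+1}=T\xi_k$, where
$$T\xi(dt)=\frac{(t-\beta)^2}{V}\,\xi(dt),\qquad V=\int(t-\beta)^2\xi(dt),\qquad v=\frac V{\beta^2}.$$
The map $T$ preserves the extreme support points of a non-degenerate design. An index $k$ on any quantity means that it is evaluated at $\xi_k$; the mean of $\xi_k$ is written $\mu^{(k)}$.

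With $a$, $a'$ and $K$ evaluated at $\beta$, the equation $N_\xi(\beta)=0$ gives
$$\mu-\beta=-aV,\qquad \int\ell_\beta\,d\xi=1-a^2V=\frac{\sigma^2}{V}, \tag{4}$$
and
$$D:=-N_\xi'(\beta)=1-(a'+2a^2)V=\int\ell_\beta\,d\xi-KV. \tag{5}$$

**Lemma 1.** *Let $w$ be admissible and $\xi_0$ non-degenerate. Put $h_k(t)=(t-\beta_k)(t-\beta_{k+1})$. Then*
$$\int h_k\,d\xi_k=V_k\,\ell_{\beta_k}(\beta_{k+1}),\qquad \int h_k^2\,d\xi_k=V_kV_{k+1}.$$
*Hence $V_{k+1}\ge V_k\,\ell_{\beta_k}(\beta_{k+1})^2$, with equality only if $h_k$ is constant on the support of $\xi_k$.*

*Proof.* The first integral equals $V_k+(\beta_k-\beta_{k+1})(\mu^{(k)}-\beta_k)$, and (4) applies. The second identity follows from the definition of $T$. The last assertion is the Cauchy–Schwarz inequality. ∎

## 3 Examples of weights

Table 1 lists several weights for which the step-length is explicit.

**Table 1.** Weights and inverse step-lengths

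| Algorithm | $w(b)$ | $\beta=1/\gamma$ | Sign of $w''$ |
|---|---|---|---|
| Steepest descent | $1$ | $\mu_1$ | $0$ |
| Minimum residues | $b$ | $\mu_2/\mu_1$ | $0$ |
| Square-root | $\sqrt b$ | $\sqrt{\mu_2}$ | $-$ |
| $\alpha$-power | $b^{1-\alpha}$ | $\dfrac{(2\alpha-1)\mu+\sqrt{\mu^2+4\alpha(1-\alpha)\sigma^2}}{2\alpha}$ | that of $\alpha(\alpha-1)$ |
| $E$-optimal | $\sqrt{1+b^2}$ | $\dfrac{\mu_2-1+\sqrt{(\mu_2-1)^2+4\mu_1^2}}{2\mu_1}$ | $+$ |

Every concave weight is admissible. Indeed $w(b)\ell_b(t)\ge w(t)>0$, and (5) then gives $D>0$.

Condition (A1) is immediate for the $E$-optimal weight, and for the $\alpha$-power weight with $1<\alpha<\varrho/(\varrho-1)$. In both cases $N_\xi$ is a positive function times a quadratic polynomial. For non-degenerate $\xi$ it is positive at $m$ and negative at $M$, which proves (A2). For degenerate $\xi$, (A2) follows from (A1).

The $\alpha$-power algorithm is a variant of the $\alpha$-root algorithm of Haycroft *et al.* (2009). The two coincide for $\alpha=\frac12$ and $\alpha=1$, and both satisfy $\beta=\mu+(1-\alpha)\sigma^2/\mu+O(\sigma^4)$.

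For $w(b)=\sqrt{1+b^2}$, the criterion is the smallest eigenvalue of the information matrix. Its $\beta$ is the homogeneous Rayleigh quotient, which Li and Xia (2021) and Ferrandi and Hochstenbach (2022) use with a delay of one iteration.

## 4 Concave weights give the worst rate

The following result extends the known behaviour of the square-root algorithm (Dai and Yang, 2006; Haycroft *et al.*, 2009, Theorem 2).

**Theorem 1.** *Let $w''<0$ on $I$, and let $\xi_0$ have positive mass at $m$ and at $M$. Then $\Phi_w(\xi_k)$ is non-decreasing, $\xi_k$ converges to a $\Phi_w$-optimum design supported at $m$ and $M$, and $R_n\to R_{\max}$.*

*Proof.* By concavity, $w(\beta_{k+1})\le w(\beta_k)\ell_{\beta_k}(\beta_{k+1})$. Lemma 1 therefore gives $\Phi_w(\xi_{k+1})\ge\Phi_w(\xi_k)$. Equality requires that $\beta_{k+1}=\beta_k$ and that $|t-\beta_k|$ be constant on the support of $\xi_k$.

A limit point $\xi_*$ of the sequence is non-degenerate, since $\Phi_w(\xi_*)>0$. By continuity, $\Phi_w(T\xi_*)=\Phi_w(\xi_*)$. So $\xi_*$ is supported at two eigenvalues with midpoint $\beta(\xi_*)$, and $T\xi_*=\xi_*$. Its masses are determined by $N_{\xi_*}(\beta)=0$. There are thus finitely many limit points, and $\xi_{k+1}-\xi_k\to0$. It follows that $\xi_k$ converges.

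If $m$ or $M$ were missing from the support of the limit, its mass would be multiplied at each step by factors tending to a number greater than one, which is impossible. Hence $\beta_k\to\beta_*=(m+M)/2$ and $v_k\to R_{\max}$. Finally, taking $b=\beta_*$ in (3) gives
$$\Phi_w(\xi)\le\frac{(M-m)^2}{4w(\beta_*)^2}=\Phi_w(\xi_*)$$
for every design $\xi$ on $I$. ∎

## 5 Volumes in the space of designs

In this section $w$ is admissible and also satisfies:

- **(A3)** $1+a'(\beta)V>0$ for every design on $I$.

This holds for convex $w$, since $1+a'V=\int\ell_\beta\,d\xi+KV$. Define
$$J=\frac{1+a'V}{D}=\frac{\sigma^2+KV^2}{\sigma^2-KV^2}. \tag{6}$$
The first expression is continuous on the compact set of possible moments, so $J\ge J_{\min}>0$. In Sects. 5 and 6, the positive constants $c$ and $C$ may depend on $w$ and on the spectrum.

Let $\Delta$ be the set of designs on $\{\lambda_1,\dots,\lambda_d\}$ with all masses positive. The coordinates $\log p_i$, taken modulo a common additive constant, identify $\Delta$ with $\mathbb R^{d-1}$. Let $\mathcal L$ be Lebesgue measure in these coordinates. For standard Gaussian $g_0$, the design $\xi_0$ has a Dirichlet distribution. A property valid for $\mathcal L$-almost all $\xi_0$ is therefore valid for almost all $x_0$.

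**Lemma 2.** *Where $\beta$ is not an eigenvalue, $T$ has Jacobian determinant $-J$ in logarithmic coordinates. Every $\zeta\in\Delta$ has exactly $d-1$ preimages in $\Delta$. Their values of $\beta$ lie one in each interval $(\lambda_i,\lambda_{i+1})$, and are the zeros in $I$ of*
$$G+a,\qquad\text{where}\quad G(z)=\int\frac{\zeta(dt)}{t-z}.$$
*For each preimage, $1/(G+a)'(\beta)=V/(DJ)$.*

*Proof.* Write $p_i\propto e^{u_i}$ with $u\in\mathbb R^d$. Then $T$ lifts to $u_i\mapsto u_i+2\log|\lambda_i-\beta|$. Implicit differentiation gives
$$\frac{\partial\beta}{\partial u_i}=\frac{p_i(\lambda_i-\beta)\,\ell_\beta(\lambda_i)}{D}.$$
The derivative of the lift is the identity plus a matrix of rank one. By (4) and (5), its determinant is
$$1-\sum_i\frac{2}{\lambda_i-\beta}\,\frac{\partial\beta}{\partial u_i}=1-\frac2D\int\ell_\beta\,d\xi=-J.$$
The derivative fixes $(1,\dots,1)$, so its determinant on the quotient is the same.

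A preimage of $\zeta$ must have the form $\xi(dt)=V(t-b)^{-2}\zeta(dt)$, with $V=1/G'(b)$. For this design $N_\xi(b)=V\,(G+a)(b)$, so $b=\beta(\xi)$ exactly when $(G+a)(b)=0$. At such a zero,
$$(G+a)'(b)=\frac{1+a'V}{V}=\frac{DJ}{V}>0.$$
Since $G+a$ runs from $-\infty$ to $+\infty$ between consecutive eigenvalues, it has exactly one zero there. ∎

The set where $\beta=\lambda_i$ is given by the non-trivial linear equation $N_\xi(\lambda_i)=0$ in the masses, so it is null. By Lemma 2, preimages of null sets are null. Almost every orbit therefore stays in $\Delta$. We next bound the speed at which it can approach the boundary. Put $L(\xi)=\max_i\log(1/p_i)$.

**Lemma 3.** *For almost all $\xi_0$ we have $L_n=O(n^3)$.*

*Proof.* Let $Y(\xi)=\min_i|N_\xi(\lambda_i)|/(1-p_i)$. We have $|N_\xi(\lambda_i)|\le C|\lambda_i-\beta|$. By (4) and (A1), we also have $V\le C\sigma^2\le C(1-p_i)$. Thus $|\lambda_i-\beta|\ge cYV$. Lemma 1 gives $V_k\ge c^kV_0$, and so
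$$L_{k+1}\le L_k+C(k+1)+|\log V_0|+2\log(1/Y_k). \tag{7}$$

We claim that, for $r\ge1$ and $\eta>0$,
$$\mathcal L\{L\le r,\ Y\le\eta\}\le C\eta\,r^{d-1}. \tag{8}$$
It suffices to treat small $\eta$. Consider the part of this set where $i$ attains the minimum in $Y$ and $p_j$ is the largest mass with $j\ne i$. Use the coordinates $u_l=\log(p_l/p_i)\in[-r,r]$. The condition $Y\le\eta$ implies $|c_{ij}+Be^{-u_j}|\le d\eta$, where $c_{ij}=(\lambda_j-\lambda_i)\ell_{\lambda_i}(\lambda_j)\neq0$ and $B$ does not depend on $u_j$. This confines $u_j$ to an interval of length at most $C\eta$, which proves (8).

Put $\Theta=2d/\min(1,J_{\min})$. By Lemma 2, $\mathcal L(T^{-n}E)\le(\Theta/2)^n\mathcal L(E)$ for Borel sets $E$. For integers $n\ge0$ and $r\ge1$, the set
$$E_{n,r}=\{\xi_0:\ L_n\le r(n+1)^3,\ \ Y_n\le\Theta^{-n}r^{-d-1}\}$$
therefore has measure at most $C2^{-n}(n+1)^{3d}r^{-2}$. These bounds are summable. By the Borel–Cantelli lemma, almost every $\xi_0$ avoids $\bigcup_nE_{n,r}$ for all large $r$.

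Fix such a $\xi_0$ and take $r\ge L_0$ sufficiently large. If $L_k\le r(k+1)^3$, then $Y_k>\Theta^{-k}r^{-d-1}$, and (7) gives
$$L_{k+1}\le L_k+r(k+1)\le r(k+2)^3.$$
The lemma follows by induction. ∎

The next lemma is used in both of the following sections. It is a pointwise form of the familiar comparison between Jacobians and the entropy of preimages; compare Ruelle (1996).

**Lemma 4.** *Let $Q_n\ge0$ be Borel functions on $\Delta$ such that $\sum_{T^n\xi=\zeta}Q_n(\xi)\le1$ for every $\zeta\in\Delta$. Then, for almost all $\xi_0$,*
$$\limsup_{n\to\infty}\frac1n\log\Big(Q_n(\xi_0)\prod_{k<n}J_k\Big)\le0 .$$

*Proof.* A change of variables gives
$$\int_{\{L_n\le n^4\}}Q_n\prod_{k<n}J_k\;d\mathcal L=\int_{\{L(\zeta)\le n^4\}}\ \sum_{T^n\xi=\zeta}Q_n(\xi)\;\mathcal L(d\zeta)\le Cn^{4d}.$$
Hence the series $\sum_n n^{-4d-2}\,\mathbf 1\{L_n\le n^4\}\,Q_n\prod_{k<n}J_k$ is integrable, and so is finite almost everywhere. By Lemma 3, the indicator equals one for all large $n$. ∎

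## 6 Convex weights give chaos or superlinear convergence

Consider the empirical distributions of the inverse step-lengths,
$$P_n=\frac1n\sum_{k<n}\delta_{(\beta_k,\beta_{k+1},\dots)},$$
on the compact space $I^{\mathbb N}$. Any weak limit point $P$ is the law of a stationary process. We denote its Kolmogorov–Sinai entropy by $h(P)$. This entropy is zero if, for example, the step-lengths are asymptotically periodic or quasi-periodic.

**Theorem 2.** *Let $w$ be admissible with $w''>0$ on $I$, and put $K_*=\min_{b\in I}b^2K(b)$. For every $A$ with spectrum in $I$ and almost all $x_0$, the following holds. If $P_n\to P$ and $R_n\to R$ along a subsequence, then*
$$h(P)\ge2K_*R .$$
*In particular, either $R_n\to0$, or the step-lengths have a limit process of positive entropy.*

*Proof.* We may assume $R>0$. By (6), $\log J\ge2KV^2/\sigma^2\ge2K_*v$. The arithmetic–geometric mean inequality then gives
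$$\frac1n\sum_{k<n}\log J_k\ge2K_*R_n . \tag{9}$$

*Coding the preimages.* Partition $I$ by a grid $\theta+\eta\mathbb Z$, where $\eta$ is less than half the smallest gap between eigenvalues. Let $s(\xi)$ be the cell containing $\beta(\xi)$. By Lemma 2, at most two preimages of a given $\zeta$ share a cell. When two do, their values of $\beta$ satisfy $b_1<\lambda_i<b_2$ for some $i$. Put $e(\xi)=1$ for the one nearer to $\lambda_i$, choosing the left one in a tie. Put $e(\xi)=0$ in all other cases. Then $s(\xi)$, $e(\xi)$ and $T\xi$ determine $\xi$.

*The label $e=1$ is rare.* In the situation just described, let $q=\zeta(\lambda_i)$, and write
$$G(z)=G_0(z)+\frac{q}{\lambda_i-z},\qquad X=\frac{q}{(\lambda_i-b_1)(b_2-\lambda_i)} .$$
Subtracting the equations $(G+a)(b_1)=0$ and $(G+a)(b_2)=0$ shows that $X=(G_0+a)'(b)$ for some $b\in(b_1,b_2)$. Hence $X\le C$ and $q\le C\eta^2$. Moreover $|(G_0+a)(b_1)|=X(b_2-\lambda_i)\le C\eta$, so $|(G_0+a)(b)|\le C\eta$. By the Cauchy–Schwarz inequality, $G_0'\ge G_0^2$. For small $\eta$ we obtain
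$$X\ge a(b)^2+a'(b)-C\eta=K(b)-C\eta\ge c .$$
The preimage with $e=1$ thus has mass $p_i=Vq/(\lambda_i-\beta)^2\ge VX\ge cV$, and one iteration reduces this mass to at most $C\eta^2$.

No mass grows by more than a factor $C/V$ in one iteration. The bounded function $H(\xi)=\sum_j\log\max(p_j,\eta^2)$ therefore satisfies
$$H_{k+1}-H_k\le d\log(C/V_k)-2e_k\log(1/\eta).$$
Summing, and using $V_k\ge m^2v_k$, we obtain along the subsequence
$$\limsup\frac1n\sum_{k<n}e_k\le\bar e:=\frac{d\log(C/R)}{2\log(1/\eta)} . \tag{10}$$

*Applying Lemma 4.* Let $N$ be the number of cells. Choose $r\ge1$, a rational $\delta\in(0,1)$, and a conditional probability $\pi(s_0\mid s_1,\dots,s_r)$ with positive rational values. For $n>r$ set
$$Q_n=N^{-r}\prod_{k<n-r}\pi(s_k\mid s_{k+1},\dots,s_{k+r})\ \prod_{k<n}\delta^{e_k}(1-\delta)^{1-e_k}.$$
This expression sums to one over all words $(s_k,e_k)_{k<n}$. Distinct preimages under $T^n$ have distinct words, so Lemma 4 applies.

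By Fubini's theorem, for almost all $\xi_0$ the conclusion of the lemma holds for almost all $\theta$, simultaneously for all small rational $\eta$ and all $r,\delta,\pi$. Given $P$, we can therefore choose $\theta$ so that no grid point is an atom of the marginal of $P$. The frequencies of blocks of cells then converge, and (9) and (10) give
$$2K_*R\le-\int\log\pi\,dP+\bar e\log(1/\delta)-\log(1-\delta).$$
The infimum of the first term over $\pi$ and $r$ is the entropy of the process of cells, which is at most $h(P)$. Now let $\eta\to0$, and then $\delta\to0$. ∎

The theorem covers the $E$-optimal algorithm for every positive definite $A$. It also covers the $\alpha$-power algorithm for $1<\alpha<\varrho/(\varrho-1)$. When $d=2$ we may take $Q_n=1$ in Lemma 4, and (9) gives $R_n\to0$ for almost all $x_0$. For $d\ge3$ we do not determine which alternative occurs.

## 7 Small perturbations of $D$-optimality

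Let $\psi$ be real-analytic on a neighbourhood of $I$, and consider the weights
$$w_\varepsilon(b)=\exp\Big(\varepsilon\int_m^b\psi(t)\,dt\Big),\qquad\text{for which}\quad a=\varepsilon\psi . \tag{11}$$
The quantities $\ell_b(t)$, $-N_\xi'(b)$ and $1+a'V$ are all $1+O(\varepsilon)$. Hence (A1)–(A3) hold for small $\varepsilon$. From now on, **all constants depend only on $\psi$ and $I$**. In particular, they do not depend on $d$.

For a non-degenerate design $\xi$, let $\hat\mu$ and $\hat\sigma^2$ be the mean and variance of its steepest-descent image $\hat\xi(dt)=\sigma^{-2}(t-\mu)^2\xi(dt)$. Define
$$S(\xi)=\big(\psi(\hat\mu)-\psi(\mu)\big)(\hat\mu-\mu)-\sigma^2\big(\psi'(\mu)+\psi'(\hat\mu)\big). \tag{12}$$
If $\psi'>0$, then $S$ is negative at the $D$-optimum design, where $\hat\mu=\mu$. The next theorem therefore limits the time that a typical orbit can spend near that design.

**Theorem 3.** *There are $\varepsilon_0>0$ and $C$, depending only on $\psi$ and $I$, with the following property. For $0<\varepsilon\le\varepsilon_0$, every $A$ with spectrum in $I$, and almost all $x_0$, the algorithm with weight (11) satisfies*
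$$\liminf_{n\to\infty}\frac1n\sum_{k<n}S(\xi_k)\ge-C\sqrt\varepsilon .$$

*Proof. Step 1: weighting the preimages.* For $\zeta\in\Delta$ put
$$Z(\zeta)=\sum_{T\xi=\zeta}\frac{V(\xi)}{D(\xi)J(\xi)},\qquad\text{and let}\quad Q_n=\prod_{k<n}\frac{V_k}{D_kJ_kZ_{k+1}} .$$
The sum of $Q_n$ over the preimages of any design under $T^n$ is one. Step 2 will show that $Z\le C$. Lemma 4 therefore gives, for almost all $\xi_0$,
$$\liminf_{n\to\infty}\frac1n\sum_{k<n}\log\frac{D_kZ_k}{V_k}\ge0 . \tag{13}$$

*Step 2: evaluating $Z$.* In this step all moments are those of $\zeta$. The function $G$ has $d-1$ zeros, all in $I$, and $1/G$ has a positive residue at each. Partial fractions give the classical first step of the Jacobi continued fraction:
$$\frac1{G(z)}=\mu-z-\sigma^2G_\nu(z),\qquad G_\nu(z)=\int\frac{\nu(dt)}{t-z}. \tag{14}$$
Expansion at infinity shows that $\nu$ is a probability measure on $I$, with mean $\hat\mu$ and variance $\tau^2=\hat\sigma^2-\sigma^2$.

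Fix a positively oriented simple contour $\Gamma$ around $I$, with $\psi$ analytic on and inside it. On $\Gamma$, the function $G_\nu$ is bounded independently of $\zeta$ and $d$. By (14), so is $1/G$. For small $\varepsilon$, Rouché's theorem shows that $G+a$ has exactly $d-1$ zeros inside $\Gamma$. These are the zeros found in Lemma 2, and so
$$Z=\frac1{2\pi i}\oint_\Gamma\frac{dz}{G(z)+a(z)} .$$
By (14),
$$\frac1{G+a}=\frac{\mu-z}{1+a\cdot(\mu-z)}-\frac{\sigma^2G_\nu}{\big(1+a\cdot(\mu-z)\big)\big(1+a/G\big)} .$$
For small $\varepsilon$, the first term is analytic inside $\Gamma$. Expanding the second gives
$$\frac Z{\sigma^2}=\frac1{2\pi i}\oint_\Gamma\Big[-G_\nu+\varepsilon\psi(z)\big(2(\mu-z)G_\nu-\sigma^2G_\nu^2\big)\Big]dz+O(\varepsilon^2).$$
The term $-G_\nu$ contributes exactly one. In the other terms we use $G_\nu(z)=(\hat\mu-z)^{-1}+O(\tau^2)$ on $\Gamma$. This yields
$$\frac Z{\sigma^2}=1+\varepsilon\big[2\psi(\hat\mu)(\hat\mu-\mu)-\sigma^2\psi'(\hat\mu)\big]+O(\varepsilon\tau^2+\varepsilon^2).$$
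In particular $Z\le C$. By (4) and (5), we also have $V/D=\sigma^2\big(1+\varepsilon\sigma^2\psi'(\mu)+O(\varepsilon^2)\big)$. Writing $B=\psi(\hat\mu)(\hat\mu-\mu)$, we conclude that for every design in $\Delta$,
$$\frac1\varepsilon\log\frac{DZ}{V}=2B-\sigma^2\big(\psi'(\mu)+\psi'(\hat\mu)\big)+O(\tau^2+\varepsilon). \tag{15}$$

*Step 3: the orbit is usually close to a two-cycle.* By Lemma 1,
$$\delta_k:=1-\ell_{\beta_k}(\beta_{k+1})^2\,\frac{V_k}{V_{k+1}}\in[0,1).$$
We have $\delta_k\le-\log(1-\delta_k)=\log(V_{k+1}/V_k)+O(\varepsilon)$. Since $V_n$ is bounded above,
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\delta_k\le C\varepsilon . \tag{16}$$

For unit vectors $\phi_1,\phi_2$ in $L^2(\xi_k)$,
$$\int|\phi_1^2-\phi_2^2|\,d\xi_k\le\|\phi_1-\phi_2\|\,\|\phi_1+\phi_2\|=2\sqrt{1-(\phi_1,\phi_2)^2}.$$
First take $\phi_1=1$ and $\phi_2=h_k/\|h_k\|$. By Lemma 1, the total variation distance between $\xi_{k+2}$ and $\xi_k$ is $O(\sqrt{\delta_k})$. Next take $\phi_1=(t-\beta_k)/\sqrt{V_k}$ and $\phi_2=(t-\mu^{(k)})/\sigma_k$. By (4), the distance between $\xi_{k+1}$ and $\hat\xi_k$ is $O(\varepsilon)$. Also, $V_{k+1}-V_k=O(\delta_k+\varepsilon)$ by the definition of $\delta_k$. Consequently
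$$\mu^{(k+1)}=\hat\mu^{(k)}+O(\varepsilon),\qquad \hat\mu^{(k+1)}=\mu^{(k)}+O(\sqrt{\delta_k}+\varepsilon),\qquad \tau_k^2=O(\delta_k+\varepsilon). \tag{17}$$

It follows that
$$B_k+B_{k+1}=\big(\psi(\hat\mu^{(k)})-\psi(\mu^{(k)})\big)\big(\hat\mu^{(k)}-\mu^{(k)}\big)+O(\sqrt{\delta_k}+\varepsilon).$$
Substituting in (15) gives
$$\frac1\varepsilon\log\frac{D_kZ_k}{V_k}=S(\xi_k)+B_k-B_{k+1}+O(\sqrt{\delta_k}+\varepsilon).$$
Now average over $k<n$. The bounded terms $B_k$ telescope. By (16) and the Cauchy–Schwarz inequality, the averages of $\sqrt{\delta_k}$ have upper limit at most $C\sqrt\varepsilon$. The theorem follows from (13). ∎

## 8 A logarithmic speed-up and comparisons

To turn Theorem 3 into a bound on the rate, put $r=\sigma/\sqrt{\mu\hat\mu}$. By (4), $\log v_k=2\log(\sigma_k/\mu^{(k)})+O(\varepsilon)$. The first relation in (17) then gives
$$\log R_n=\frac2n\sum_{k<n}\log r_k+O(\varepsilon+1/n). \tag{18}$$

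Let $\theta_1\le\theta_2$ be the eigenvalues of
$$\begin{pmatrix}\mu&\sigma\\ \sigma&\hat\mu\end{pmatrix}.$$
This matrix is the compression of multiplication by $t$ to the linear functions in $L^2(\xi)$, so $\theta_1,\theta_2\in I$. Moreover,
$$1-r^2=\frac{\theta_1\theta_2}{\mu\hat\mu}\ge\frac{4\theta_1\theta_2}{(\theta_1+\theta_2)^2},\qquad\text{so that}\quad 1+r\le\frac{2\theta_2}{\theta_1+\theta_2}. \tag{19}$$

For $\psi(b)=-1/(b+s)$ with $s\ge0$, we substitute in (12) and use $(\mu+s)(\hat\mu+s)-\sigma^2=(\theta_1+s)(\theta_2+s)$. This gives
$$S=(\theta_1+s)(\theta_2+s)\Big[\frac1{(\mu+s)^2}+\frac1{(\hat\mu+s)^2}\Big]-2 . \tag{20}$$

Our criterion uses a mixture of these functions, namely the second divided difference of the logarithm:
$$\psi(b)=-\int_0^\infty\frac{ds}{(m+s)(M+s)(b+s)}=\frac1{M-m}\Big[\frac{\log(M/b)}{M-b}-\frac{\log(b/m)}{b-m}\Big]. \tag{21}$$

**Theorem 4.** *Let $w_\varepsilon$ be given by (11) and (21). There are $\varepsilon_0>0$ and $C$, depending only on $m$ and $M$, with the following property. For $0<\varepsilon\le\varepsilon_0$, every symmetric matrix $A$ of any size with spectrum in $[m,M]$, and almost all $x_0$, the algorithm generated by $\Phi_{w_\varepsilon}$ satisfies*
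$$\bar R\le\Big(1-\frac{\log\varrho}{\varrho-1}\Big)^2+C\sqrt\varepsilon .$$

*Proof.* Since $S$ is linear in $\psi$, it is the integral of (20) against $ds/((m+s)(M+s))$. This measure has total mass $\log\varrho/(M-m)$. For $s\ge0$ we have $(\theta_1+s)/(m+s)\le\theta_1/m$ and $(\theta_2+s)/(M+s)\le1$. Hence
$$S\le\frac{\theta_1}{m}\Big(\frac1\mu+\frac1{\hat\mu}\Big)-\frac{2\log\varrho}{M-m}.$$
By (19),
$$\theta_1\Big(\frac1\mu+\frac1{\hat\mu}\Big)=(1-r^2)\,\frac{\theta_1+\theta_2}{\theta_2}\le2(1-r).$$
Therefore
$$S\le\frac2m\Big(1-\frac{\log\varrho}{\varrho-1}-r\Big).$$
Theorem 3 now gives
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}r_k\le1-\frac{\log\varrho}{\varrho-1}+C\sqrt\varepsilon .$$
The result follows from (18) and the arithmetic–geometric mean inequality. ∎

Take $\varrho$ large, and $\varepsilon$ sufficiently small in terms of $m$ and $M$. In the long run, each reduction of $\|g_k\|$ by a factor $e$ then costs at most about $\varrho/\log\varrho$ iterations, against $\varrho/2$ at the rate $R_{\max}$. Since $\psi'>0$, the weight is strictly convex, and Theorem 2 applies to this algorithm too.

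The exceptional set of starting points cannot be removed. If $m$ and $M$ are eigenvalues, the design on $\{m,M\}$ with $\beta=(m+M)/2$ is a fixed point with rate $R_{\max}$.

The criterion in Theorem 4 uses the bounds $m$ and $M$. The $\alpha$-power formula does not contain them, and its rate jumps at $\alpha=1$. This is a rigorous counterpart of the transition that Haycroft *et al.* (2009) observed for the $\alpha$-root algorithm.

**Theorem 5.** *Let $m$ and $M$ be the extreme eigenvalues of $A$. For almost all $x_0$, the $\alpha$-power algorithm has $R_n\to R_{\max}$ if $0<\alpha<1$, whereas*
$$\bar R\le\frac{2R_{\max}}{3-R_{\max}}+C\sqrt{\alpha-1}\qquad\text{if }1<\alpha\le1+\varepsilon_0 .$$
*Here $C$ and $\varepsilon_0>0$ depend only on $\varrho$.*

*Proof.* The first assertion is Theorem 1. For the second, scale invariance allows us to assume $m=1$. Take $\psi(b)=-1/b$ and $\varepsilon=\alpha-1$. Put $u=1-r^2$ and $u_0=1-R_{\max}$. By (19), $u_0\le u\le1$, so $u^2\le(1+u_0)u-u_0$. From (20) with $s=0$,
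$$S=u^2\,\frac{(\theta_1+\theta_2)^2}{\theta_1\theta_2}-2u-2\le\frac{4u^2}{u_0}-2u-2\le\Big(\frac4{u_0}+2\Big)u-6 .$$
By Theorem 3, the averages of $r_k^2$ have upper limit at most
$$1-\frac{3u_0}{2+u_0}+C\sqrt\varepsilon=\frac{2R_{\max}}{3-R_{\max}}+C\sqrt\varepsilon .$$
Now apply (18). ∎

For large $\varrho$, no other choice of $\psi$ extracts a better leading term from the inequality of Theorem 3 alone. On designs supported at $m$ and $M$ we have $\hat\mu=m+M-\mu$ and $\sigma^2=(\mu-m)(M-\mu)$. Hence
$$S=\frac{d}{d\mu}\Big[\sigma^2\big(\psi(\hat\mu)-\psi(\mu)\big)\Big],$$
which has mean zero when $\mu$ is uniformly distributed on $I$. The rate associated with that distribution is
$$(1-1/\varrho)^2\varrho^{-2/(\varrho-1)}=1-(2+o(1))\,\frac{\log\varrho}{\varrho}.$$

We have not decided whether a smooth concave criterion can approach $R_{\min}$ for almost all starting points in every dimension. Nor do our results cover the original $\alpha$-root algorithm for general $\alpha$, relaxed steepest descent, or the $A$-optimal algorithm. For those rules, the poles $1/(\lambda_i-\beta)$ in the Jacobian do not cancel as they do in Lemma 2.
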